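\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Bifurcation Thresholds\\[2pt]
in a Transmission Model of Arboviral Diseases}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we revisit the uncontrolled arboviral disease model of
Abboubakar, Kamgang and Tieudjo, in the case where the vector population
persists. Their main theorem counts the endemic equilibria by comparing the
basic reproduction number $\R_0$ with explicit thresholds. We give a short
proof of it. The endemic equilibria correspond to the positive solutions of
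$\R_0^2=(1+my)(1+ny)/(1+y)$, where $m$ and $n$ are two positive constants.
One derivative of the right-hand side gives both the count and the
saddle--node threshold, and no discriminant is needed. The proof also shows
that the printed thresholds contain a spurious factor, which we correct, and
that one alternative in the original statement never occurs. A separate
argument shows that, when exposed individuals are at most as infectious as
infectious ones, as the model assumes, the sign of the same derivative
decides local stability at every endemic equilibrium where it is not zero.
This replaces the centre manifold computation.
\end{abstract}

\section{Introduction}

Dengue, chikungunya and yellow fever are carried from one person to another
by mosquitoes. In models of such diseases, lowering the basic reproduction
number $\R_0$ below one does not always remove the endemic states. Deaths
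from the disease shrink the human population, each survivor is bitten more
often, and the infection may then sustain itself. This is known as backward
bifurcation. For the purpose of control, one wants to know when it occurs and
how far $\R_0$ must be lowered.

Many works have addressed these two questions. In~\cite{AKT}, Abboubakar,
Kamgang and Tieudjo answer both for a model with ten compartments, taken from
their earlier paper~\cite{AKT0}. Their main result, Theorem~3 of~\cite{AKT},
gives the exact number of endemic equilibria, and their Theorem~5 restates it
in terms of a transmission parameter. The proof reduces the steady state
equations to a quadratic and applies Descartes' rule of signs. The
discriminant is then expanded as a second quadratic, in $\R_0^2$, whose own
coefficients and discriminant are analysed. This calculation is repeated for
the transmission parameter. The direction of the bifurcation at $\R_0=1$ is
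found separately, by the centre manifold method of~\cite{CCS,vdDW}.

In~\cite{Brauer}, Brauer studies the bifurcation curve and the stability of
its branches by elementary means, for a vaccination model that reduces to two
equations. Martcheva~\cite{Martcheva} compares several tests for backward
bifurcation, including the slope of this curve. Closest to our argument is
the work of Richard et al.~\cite{Richard} on a structured malaria model. They
obtain a scalar equilibrium equation which is linear in $\R_0^2$ and read the
direction of the bifurcation from it. The turning point is located
numerically. Concerning stability, Nangue and Rendall~\cite{NR} give a general
criterion for a stable and an unstable endemic state to coexist near a
degenerate bifurcation. Away from such a point, the slope need not decide
stability: Zhang et al.~\cite{ZWY} study models in which backward bifurcation
is accompanied by Hopf bifurcation.

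The idea of regarding $\R_0$ as a function of the equilibrium is therefore not
ours. Our observation is that, for the model of~\cite{AKT} and a suitable
variable $z\geq1$, this function has the form $Az+B/z+C$ and depends on only
two combinations of the parameters. The main theorem becomes a description of
its graph, and the saddle--node threshold comes from the minimum
$C+2\sqrt{AB}$, which is a perfect square. We prove every case of the theorem
in this way, after one necessary correction to its printed constants
(Remark~\ref{rem:factor}). No result of~\cite{AKT} or~\cite{AKT0} is used.

We then determine the local stability of the endemic equilibria along the
whole curve, apart from the turning point. The method, which is to show that a
characteristic function has positive real part, is classical in control
theory. This step is not needed for the count. It gives the stability of the
endemic equilibrium for every $\R_0>1$, and bistability whenever there are two
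endemic equilibria. The centre manifold argument of~\cite{AKT} reaches only
the equilibria close to the disease--free one.

Section~\ref{sec:model} recalls the model and states the results, and
Section~\ref{sec:conclusion} concludes. The main theorem is proved in
Appendix~\ref{app:count}, and the results on stability and bifurcation in
Appendices~\ref{app:stab} and~\ref{app:direction}. All references
to~\cite{AKT} are to the arXiv text of January 2016.

\section{The basic model and its analysis}
\label{sec:model}

Humans are susceptible ($S_h$), exposed ($E_h$), infectious ($I_h$) or immune
($R_h$), with total $N_h$. Adult vectors are susceptible ($S_v$), exposed
($E_v$) or infectious ($I_v$), with total $N_v$. The aquatic stages are eggs
($E$), larvae ($L$) and pupae ($P$). With the forces of infection
\[
\lambda_h=\frac{a\beta_{hv}(\eta_vE_v+I_v)}{N_h},\qquad
\lambda_v=\frac{a\beta_{vh}(\eta_hE_h+I_h)}{N_h},
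\]
the model of~\cite{AKT} is
\begin{equation}\label{model}
\begin{aligned}
\dot S_h&=\Lambda_h-(\lambda_h+\mu_h)S_h,\qquad&
\dot E_v&=\lambda_vS_v-k_9E_v,\\
\dot E_h&=\lambda_hS_h-k_3E_h,&
\dot I_v&=\gamma_vE_v-k_8I_v,\\
\dot I_h&=\gamma_hE_h-k_4I_h,&
\dot E&=\mu_b(1-E/\Gamma_E)N_v-k_5E,\\
\dot R_h&=\sigma I_h-\mu_hR_h,&
\dot L&=sE(1-L/\Gamma_L)-k_6L,\\
\dot S_v&=\theta P-(\lambda_v+k_8)S_v,&
\dot P&=lL-k_7P.
\end{aligned}
\end{equation}
We keep the abbreviations of that paper:
\begin{gather*}
k_3=\mu_h+\gamma_h,\quad k_4=\mu_h+\delta+\sigma,\quad
k_2=k_3k_4-\delta\gamma_h,\\
k_5=s+\mu_E,\quad k_6=l+\mu_L,\quad k_7=\theta+\mu_P,\quad
k_8=\mu_v,\quad k_9=\mu_v+\gamma_v,\\
k_{10}=\eta_hk_4+\gamma_h,\quad k_{11}=\eta_vk_8+\gamma_v.
\end{gather*}
Throughout, the disease--induced death rate satisfies $\delta\geq0$, the
relative infectivities $\eta_h,\eta_v$ of the exposed classes lie in $[0,1]$,
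and all other parameters are positive. An equilibrium is \emph{endemic} if its
ten components are positive.

\subsection{Basic properties and equilibria}

Summing the human equations, and then those of the adult vectors, gives
\begin{equation}\label{totals}
\dot N_h=\Lambda_h-\mu_hN_h-\delta I_h,\qquad \dot N_v=\theta P-k_8N_v.
\end{equation}
Thus $(N_v,E,L,P)$ evolves independently of the disease. Its positive steady
states are the positive solutions of
\[
\frac1E=\frac1{\Gamma_E}+\frac{k_5}{\mu_bN_v},\qquad
\frac1L=\frac1{\Gamma_L}+\frac{k_6}{sE},\qquad
P=\frac{lL}{k_7},\qquad N_v=\frac{\theta P}{k_8}.
\]
Substitution in the second equation leaves
\[
\Bigl(1-\frac1\N\Bigr)\frac1L=\frac1{\Gamma_L}+\frac{k_6}{s\Gamma_E},
\qquad\text{where}\quad \N=\frac{\mu_b\theta ls}{k_5k_6k_7k_8}.
\]
So there is no endemic equilibrium if $\N\leq1$. If $\N>1$, the subsystem has
exactly one positive steady state, at which $N_v$ equals
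\[
N_v^0=\frac{\Gamma_E\Gamma_Lk_5k_6(\N-1)}{\mu_b(s\Gamma_E+k_6\Gamma_L)}.
\]
We write $\mathcal E_1$ for the corresponding disease--free equilibrium, where
$S_h=N_h^0:=\Lambda_h/\mu_h$ and $S_v=N_v^0$. The basic reproduction number is
given by
\begin{equation}\label{R0}
\R_0^2=\frac{a^2\beta_{hv}\beta_{vh}k_{10}k_{11}N_v^0}{k_3k_4k_8k_9N_h^0}
=:\frac{\beta_{hv}}{\beta_{hv}^*}.
\end{equation}

We now introduce the two constants
\begin{equation}\label{mn}
m=\frac{k_2}{k_3k_4}\in(0,1],\qquad
n=m+\frac{a\mu_h\beta_{vh}k_{10}}{k_3k_4k_8}>m,
\end{equation}
and the function
\begin{equation}\label{Phi}
\Phi(y)=\frac{(1+my)(1+ny)}{1+y},\qquad y\geq0.
\end{equation}
The number $1-m=\delta\gamma_h/(k_3k_4)$ is the probability that an infected
human dies of the disease. The thresholds are $\R_c=\sqrt{m+n}$ and, when
$n\leq1$,
\begin{equation}\label{thresholds}
\R_{1b}=\sqrt{n(1-m)}-\sqrt{m(1-n)},\qquad
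\R_{2b}=\sqrt{n(1-m)}+\sqrt{m(1-n)}.
\end{equation}
In particular, $\R_{1b}$ and $\R_{2b}$ are defined whenever $\R_c<1$. The main
theorem is the following.

\begin{theorem}\label{thm:count}
Assume $\N>1$. The map $y=\lambda_h/\mu_h$ is a bijection from the endemic
equilibria of~\eqref{model} onto the positive solutions of $\Phi(y)=\R_0^2$.
Their number is as follows.
\begin{itemize}
\item[(i)] If $\R_0>1$, there is exactly one.
\item[(ii)] If $\R_0=1$, there is exactly one when $\R_c<1$, and none when
$\R_c\geq1$.
\item[(iii)] If $\R_0<1$, there are
\begin{itemize}
\item[(a)] exactly two when $\R_c<1$ and $\R_0>\R_{2b}$;
\item[(b)] exactly one when $\R_c<1$ and $\R_0=\R_{2b}$;
\item[(c)] none in the remaining cases.
\end{itemize}
\end{itemize}
Moreover, if $\R_c<1$, then
\begin{equation}\label{order}
\R_{1b}<\R_c<\R_{2b}<1.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:count}.

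\begin{remark}\label{rem:equiv}
In Theorem~3 of~\cite{AKT}, the condition in (iii)(a) is
\[
\R_c<\R_0<\min(1,\R_{1b})\quad\text{or}\quad\max(\R_c,\R_{2b})<\R_0<1,
\]
and the condition in (iii)(b) is $\R_c<\R_0<1$ with
$\R_0\in\{\R_{1b},\R_{2b}\}$. Each of them forces $\R_c<1$. By~\eqref{order},
the alternatives involving $\R_{1b}$ are empty, and what remains is equivalent
to our conditions.
\end{remark}

\begin{remark}\label{rem:factor}
Our $\R_c$ is that of~\cite{AKT}. In terms of the quantity
\[
\psi=k_{10}a\mu_h\beta_{vh}-\delta\gamma_hk_8=k_3k_4k_8(n-1)
\]
used there, the two numbers~\eqref{thresholds} are
\[
\frac{1}{k_3k_4\sqrt{k_8}}
\Bigl(\sqrt{\delta\gamma_h(a\mu_h\beta_{vh}k_{10}+k_2k_8)}
\mp\sqrt{-k_2\psi}\Bigr).
\]
The formulas printed in~\cite{AKT} have $\sqrt{k_8k_9}$ in place of
$\sqrt{k_8}$. This is a slip: it makes the thresholds depend on the unit of
time, and with it the theorem is false. For instance, take the values
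$a=\delta=1$, $\sigma=0.01428$, $\eta_h=0.78$, $\beta_{vh}=0.5$ and
$\mu_h=1/(67\cdot365)$ of the example in~\cite[Section~2.2]{AKT}, with
$\gamma_h=1/14$ and $\mu_v=1/30$ as in the simulations of that paper. Then
$m\approx0.01468$, $n\approx0.02198$ and $\R_{2b}\approx0.267$, which matches
the turning point reported in its Figure~2. With $\gamma_v=1/14$, the printed
formulas give about $0.084$ and $0.825$. They would exclude endemic equilibria
at $\R_0=0.4359$, where there are two.
\end{remark}

\subsection{Bifurcation analysis}

The function that counts the endemic equilibria also governs their local
stability.

\begin{theorem}\label{thm:stab}
Assume $\N>1$. Consider the Jacobian of~\eqref{model} at an endemic
equilibrium, and let $y=\lambda_h/\mu_h$.
\begin{itemize}
\item[(i)] If $\Phi'(y)>0$, all eigenvalues have negative real part, so the
equilibrium is locally asymptotically stable.
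\item[(ii)] If $\Phi'(y)<0$, there is a positive eigenvalue, so the
equilibrium is unstable.
\item[(iii)] If $\Phi'(y)=0$, zero is a simple eigenvalue and all the others
have negative real part.
\end{itemize}
The same statements hold at $\mathcal E_1$, with $1-\R_0^2$ in place of
$\Phi'(y)$.
\end{theorem}

The proof is given in Appendix~\ref{app:stab}.

We now let $\beta_{hv}$ vary, which changes $\R_0$ but not $\Phi$.
Write~\eqref{model} as $\dot X=f(X,\beta_{hv})$. Theorem~4 of~\cite{AKT}
expresses the direction of the bifurcation through the first of the
coefficients
\[
\mathcal A_1=\mathbf v\cdot D_X^2f(\mathbf w,\mathbf w),\qquad
\mathcal A_2=\mathbf v\cdot\partial_{\beta_{hv}}D_Xf\,\mathbf w.
\]
The derivatives are taken at $(\mathcal E_1,\beta_{hv}^*)$, and $\mathbf v$,
$\mathbf w$ are left and right null vectors of $D_Xf$ whose infected
components are positive.

\begin{corollary}\label{cor:direction}
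Assume $\N>1$.
\begin{itemize}
\item[(i)] If $\R_c<1$, the bifurcation at $\R_0=1$ is backward: the endemic
branch leaves $\mathcal E_1$ into $\R_0<1$ and is initially unstable. If
$\R_c\geq1$, it is forward: the branch lies in $\R_0>1$ and is locally
asymptotically stable.
\item[(ii)] The coefficient $\mathcal A_1$ has the sign of $1-\R_c^2$.
\item[(iii)] For every $\R_0>1$, the endemic equilibrium is locally
asymptotically stable.
\end{itemize}
\end{corollary}

The proof is given in Appendix~\ref{app:direction}. This result contains
Theorem~4 and Corollary~1 of~\cite{AKT}, with $\mathcal A_1$ taken from its
definition. (The expanded formula in~\cite{AKT} gives $\mathbf w$ a positive
pupal component, whereas that component is zero.)

To express the thresholds through $\beta_{hv}$ when $\psi<0$, put
\[
\bar\beta=\beta_{hv}^*\R_c^2,\qquad \beta_-=\beta_{hv}^*\R_{1b}^2,\qquad
\beta_+=\beta_{hv}^*\R_{2b}^2.
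\]
These are $k_9$ times the values printed in~\cite{AKT}, which carry the slip
described in Remark~\ref{rem:factor}. We obtain Theorem~5 of that paper, with
stability included.

\begin{theorem}\label{thm:beta}
Assume $\N>1$ and $\psi<0$. Then~\eqref{model} has two endemic equilibria if
and only if
\[
\bar\beta<\beta_{hv}<\min(\beta_-,\beta_{hv}^*)\quad\text{or}\quad
\max(\bar\beta,\beta_+)<\beta_{hv}<\beta_{hv}^*,
\]
that is, if and only if $\R_c<1$ and $\beta_+<\beta_{hv}<\beta_{hv}^*$. In this
range, $\mathcal E_1$ and the endemic equilibrium with the larger $\lambda_h$
are locally asymptotically stable, and the other endemic equilibrium is
unstable.
\end{theorem}

\begin{proof}
By~\eqref{R0}, the two forms of the condition are those of
Remark~\ref{rem:equiv} and of Theorem~\ref{thm:count}(iii)(a). By
Appendix~\ref{app:count}, $\Phi'$ is negative at the smaller solution of
$\Phi(y)=\R_0^2$ and positive at the larger. Theorem~\ref{thm:stab} gives the
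rest.
\end{proof}

\subsection{Non-existence of endemic equilibria for $\R_0\leq1$ and low
fatality}

\begin{corollary}\label{cor:half}
Assume $\N>1$ and $\delta\gamma_h/(k_3k_4)\leq1/2$. Then~\eqref{model} has no
endemic equilibrium for $\R_0\leq1$, and exactly one for $\R_0>1$.
\end{corollary}

\begin{proof}
Here $m\geq1/2$, so $\R_c^2>2m\geq1$, and Theorem~\ref{thm:count} applies.
\end{proof}

The case $\delta=0$ is Theorem~6(i) of~\cite{AKT}.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we derived the bifurcation thresholds of the model
of~\cite{AKT} from the graph of one rational function. When the vectors
persist, the bifurcation diagram is the curve $\R_0^2=\Phi(y)$. The initial
slope of $\Phi$ is $\R_c^2-1$, and when this slope is negative the minimum of
$\Phi$ is $\R_{2b}^2$. The equilibria are unstable before the minimum and
locally asymptotically stable after it. A backward bifurcation requires that
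more than half of the infected humans die of the disease. Our stability
results are local and do not exclude periodic solutions away from the
equilibria. We have not considered the global stability, sensitivity and
optimal control parts of~\cite{AKT}.

\appendix

\section{Proof of Theorem~\ref{thm:count}}
\label{app:count}

\paragraph{The equilibrium equation.}
At an endemic equilibrium, $(N_v,E,L,P)$ is the positive steady state found in
Section~\ref{sec:model}, so $\theta P=k_8N_v^0$. Replace $\lambda_h$ by
$\mu_hy$, with $y>0$, and solve the other equations in turn. The human
equations give
\begin{equation}\label{eqh}
S_h=\frac{N_h^0}{1+y},\qquad E_h=\frac{\mu_hyS_h}{k_3},\qquad
I_h=\frac{\gamma_hE_h}{k_4},\qquad R_h=\frac{\sigma I_h}{\mu_h}.
\end{equation}
Hence $\delta I_h/\mu_h=(1-m)yS_h$, and by~\eqref{totals} and~\eqref{mn},
\[
N_h=N_h^0-\frac{\delta I_h}{\mu_h}=(1+my)S_h,\qquad
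\lambda_v=\frac{a\beta_{vh}k_{10}E_h}{k_4N_h}=\frac{k_8(n-m)y}{1+my}.
\]
The equations of the adult vectors then give
\begin{equation}\label{eqv}
S_v=N_v^0\,\frac{1+my}{1+ny},\qquad
E_v=\frac{k_8N_v^0}{k_9}\,\frac{(n-m)y}{1+ny},\qquad
I_v=\frac{\gamma_vE_v}{k_8}.
\end{equation}
Each $y>0$ thus determines one positive point $X(y)$. It is an equilibrium if
and only if its force of infection on humans is indeed $\mu_hy$. By~\eqref{R0}
and~\eqref{mn}, that force is
\[
\frac{a\beta_{hv}k_{11}E_v}{k_8N_h}
=\frac{a\beta_{hv}k_{11}N_v^0(n-m)}{k_9N_h^0}\cdot
\frac{y(1+y)}{(1+my)(1+ny)}
=\mu_hy\,\frac{\R_0^2}{\Phi(y)}.
\]
So the condition is $\Phi(y)=\R_0^2$, which proves the first assertion.

\paragraph{The graph of $\Phi$.}
We have $\Phi(0)=1$, and $\Phi(y)\to\infty$ as $y\to\infty$. With $z=1+y$,
\[
\Phi=mn\,z+\frac{(1-m)(1-n)}{z}+n(1-m)+m(1-n),\qquad
\Phi'=mn-\frac{(1-m)(1-n)}{z^2}.
\]
Note that $(1-m)(1-n)=mn+1-\R_c^2$.

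If $\R_c\geq1$, then $\Phi'>0$ for $z>1$. So on $y>0$ the function $\Phi$
takes each value greater than $1$ once, and takes no other value.

If $\R_c<1$, then $\Phi'$ is negative before and positive after the point
$z_*=\sqrt{(1-m)(1-n)/(mn)}>1$. So $\Phi$ falls from $1$ to the minimum
\[
2\sqrt{mn(1-m)(1-n)}+n(1-m)+m(1-n)=\R_{2b}^2
\]
and then rises to infinity. On $y>0$ it takes the value $\R_{2b}^2$ once, each
value in $(\R_{2b}^2,1)$ twice, each value in $[1,\infty)$ once, and no other
value. This proves (i)--(iii), and also $\R_{2b}<1$.

Finally, when $\R_c<1$ we have
$(1+my)(1+ny)\geq1+\R_c^2y>\R_c^2(1+y)$. Thus $\Phi>\R_c^2$ everywhere, and
$\R_{2b}>\R_c$. Since $\R_{1b}\leq\sqrt n<\R_c$, we obtain~\eqref{order}.
\qed

\section{Proof of Theorem~\ref{thm:stab}}
\label{app:stab}

Put $W=E_v+I_v$, and use the coordinates $(S_h,E_h,I_h,N_h,W,I_v)$ and
$(N_v,E,L,P)$. The second group evolves on its own, so the Jacobian is block
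triangular.

\paragraph{The demographic block.}
Off the diagonal, the block of $(N_v,E,L,P)$ has only the four entries
$k_5E/N_v$, $k_6L/E$, $k_7P/L$ and $k_8N_v/P$, which form a cycle. Its
eigenvalues $\xi$ therefore solve
\[
\Bigl(\xi+k_5+\frac{\mu_bN_v}{\Gamma_E}\Bigr)
\Bigl(\xi+k_6+\frac{sE}{\Gamma_L}\Bigr)(\xi+k_7)(\xi+k_8)=k_5k_6k_7k_8.
\]
For $\re\xi\geq0$ the left-hand side has strictly larger modulus than the
right-hand side. So these four eigenvalues have negative real part.

\paragraph{The characteristic function of the other block.}
Let $F=\lambda_hS_h$. The remaining equations are
\begin{align*}
\dot S_h&=\Lambda_h-F-\mu_hS_h,&
\dot N_h&=\Lambda_h-\delta I_h-\mu_hN_h,\\
\dot E_h&=F-k_3E_h,&
\dot W&=\lambda_v(N_v-W)-k_8W,\\
\dot I_h&=\gamma_hE_h-k_4I_h,&
\dot I_v&=\gamma_vW-k_9I_v.
\end{align*}
Their block is $J=T+e\,dF$, where $e=(-1,1,0,0,0,0)^{\mathsf T}$, the row $dF$
is the differential of $F$, and $T$ is lower triangular with diagonal
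$-(\mu_h,k_3,k_4,\mu_h,k_8+\lambda_v,k_9)$. Since $e\,dF$ has rank one,
\[
\det(\xi-J)=\det(\xi-T)\,\Delta(\xi),\qquad
\Delta(\xi)=1-dF\bigl((\xi-T)^{-1}e\bigr).
\]
The rational function $\Delta$ has no pole in $\re\xi\geq0$ and tends to $1$
at infinity. Its zeros in this half-plane are the eigenvalues of $J$ there,
with the same multiplicities.

To compute $\Delta$ at an endemic equilibrium, set
\begin{gather*}
r=\frac{\mu_h}{\xi+\mu_h},\qquad
g=\frac1{(1+\xi/k_3)(1+\xi/k_4)},\qquad
g_h=\Bigl(1+\frac{\eta_h\xi}{k_{10}}\Bigr)g,\\
g_v=\frac{1+\eta_v\xi/k_{11}}{(1+\xi/k_9)\bigl(1+\xi/(k_8+\lambda_v)\bigr)},\\
b=\frac{k_8}{k_8+\lambda_v}=\frac{1+my}{1+ny}\in(0,1),\qquad
c=\frac{\delta I_h}{\mu_hN_h}=\frac{1+y}{1+my}-1\geq0.
\end{gather*}
Let $u$ solve $(\xi-T)u=Fe$, and write $\widehat Z=dZ(u)/Z$ for a positive
function $Z$ of the state. At equilibrium,
\[
F=\mu_hyS_h=k_3E_h,\quad \gamma_hE_h=k_4I_h,\quad
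\lambda_vS_v=k_8W,\quad \gamma_vW=k_9I_v.
\]
Forward substitution therefore gives
\begin{gather*}
\widehat S_h=-yr,\qquad \widehat E_h=(1+\xi/k_4)g,\qquad
\widehat I_h=g,\qquad \widehat N_h=-crg,\\
\widehat\lambda_v=g_h+crg,\qquad
\widehat W=\frac{k_8\widehat\lambda_v}{\xi+k_8+\lambda_v},\qquad
\widehat I_v=\frac{\widehat W}{1+\xi/k_9}.
\end{gather*}
The function $V=\eta_vE_v+I_v=\eta_vW+(1-\eta_v)I_v$ equals $k_{11}W/k_9$ at
equilibrium, so
$\widehat V=(1+\eta_v\xi/k_{11})\widehat I_v=bg_v\widehat\lambda_v$.
Since $F=a\beta_{hv}VS_h/N_h$ and $\Delta=1-\widehat F$, we find
\begin{equation}\label{Delta}
\Delta=1+yr-crg-bg_v(g_h+crg).
\end{equation}
In particular,
\begin{equation}\label{Delta0}
\Delta(0)=1+y-c-b(1+c)=2+y-\frac{1+y}{1+my}-\frac{1+y}{1+ny}
=y(1+y)\frac{\Phi'(y)}{\Phi(y)}.
\end{equation}

At $\mathcal E_1$ we have $\lambda_v=0$ and $dF=a\beta_{hv}\,dV$. For
$u=(\xi-T)^{-1}e$, the same substitution gives
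\[
d\lambda_v(u)=\frac{a\beta_{vh}k_{10}}{k_3k_4N_h^0}\,g_h,\qquad
dV(u)=\frac{k_{11}N_v^0}{k_8k_9}\,g_v\,d\lambda_v(u).
\]
So in this case $\Delta=1-\R_0^2g_vg_h$ and $\Delta(0)=1-\R_0^2$.

\paragraph{An estimate on the imaginary axis.}
We claim that
\begin{equation}\label{claim}
\Delta(0)\geq0\quad\Longrightarrow\quad
\re\Delta(i\omega)>0\ \text{ for all real }\omega\neq0.
\end{equation}
By conjugation we may take $\xi=i\omega$ with $\omega>0$. We have
$\eta_h/k_{10}\leq1/k_4$, and $\eta_v/k_{11}\leq1/k_9$ because $\eta_v\leq1$.
Hence each of $g$, $g_h$, $g_v$ has modulus less than $1$ and argument in
$(-\pi,0)$. This proves~\eqref{claim} at $\mathcal E_1$.

At an endemic equilibrium, put
\[
G=g_vg,\qquad \tau=\frac1{k_3}+\frac1{k_4},\qquad
\rho=\re r\in(0,1),\qquad
\kappa=-c\im r=\frac{c\mu_h\omega}{\mu_h^2+\omega^2}.
\]
From $\delta I_h\leq k_4I_h\leq k_3E_h$ we get
$\tau\delta I_h\leq E_h+I_h\leq N_h$. This says $c\mu_h\tau\leq1$, and so
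$0\leq\kappa\leq1/(\tau\omega)$. We first show that
\begin{equation}\label{key}
\re(g_vg_h)+\kappa\im G<1.
\end{equation}
This is clear if $\im G\leq0$, so let $\im G>0$. Then
$\re(g_vg_h)=\re G-(\eta_h\omega/k_{10})\im G\leq\re G$. Since
$1/g=1-\omega^2/(k_3k_4)+i\tau\omega$, we have $|G|\leq|g|\leq1/(\tau\omega)$
and
\[
0>\im g_v=\im(G/g)=\tau\omega\re G+\Bigl(1-\frac{\omega^2}{k_3k_4}\Bigr)\im G.
\]
The left-hand side of~\eqref{key} is therefore at most
\[
\re G+\frac{\im G}{\tau\omega}
\leq\frac{\omega\im G}{\tau k_3k_4}
\leq\frac1{\tau^2k_3k_4}\leq\frac14,
\]
which proves~\eqref{key}. Now take real parts in~\eqref{Delta}, and
use~\eqref{key} together with $\re g\leq1$, $\re G\leq1$ and $\im g\leq0$:
\begin{align*}
\re\Delta(i\omega)
&=1+\rho\,(y-c\re g-bc\re G)-\kappa\im g
  -b\bigl(\re(g_vg_h)+\kappa\im G\bigr)\\
&>1+\rho\,(y-c-bc)-b\\
&=(1-b)(1-\rho)+\rho\,\Delta(0).
\end{align*}
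This proves~\eqref{claim}.

\paragraph{Location of the zeros.}
If $\Delta(0)<0$, then $\Delta$ has a positive zero, since it is real on
$[0,\infty)$ and tends to $1$.

If $\Delta(0)\geq0$, then by~\eqref{claim} the harmonic function $\re\Delta$
is nonnegative on the imaginary axis, and it tends to $1$ at infinity. By the
minimum principle on large half-discs, it is positive for $\re\xi>0$. The only
possible zero of $\Delta$ with $\re\xi\geq0$ is thus $\xi=0$. Such a zero is
simple: if $\Delta(\xi)\sim C\xi^j$ with $C\neq0$ and $j\geq2$, then
$\re\Delta$ is negative near $0$ on some ray in $\re\xi>0$.

The theorem follows, since $\Delta(0)$ has the sign of $\Phi'(y)$
by~\eqref{Delta0}, and equals $1-\R_0^2$ at $\mathcal E_1$.
\qed

\section{Proof of Corollary~\ref{cor:direction}}
\label{app:direction}

The endemic branch is $y\mapsto(X(y),\beta_{hv}^*\Phi(y))$, with $X(y)$ given
by~\eqref{eqh} and~\eqref{eqv}. It extends smoothly to $y=0$, where it meets
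$(\mathcal E_1,\beta_{hv}^*)$. Statement (i) follows from the graph of $\Phi$
and Theorem~\ref{thm:stab}. So does (iii), because $\Phi'>0$ wherever
$\Phi>1$.

For (ii), the null vectors are unique up to scale by
Theorem~\ref{thm:stab}(iii). Differentiate the identity
$f(X(y),\beta_{hv}^*\Phi(y))=0$ at $y=0$, recalling that
$f(\mathcal E_1,\beta_{hv})=0$ for all $\beta_{hv}$. The first derivative
shows that we may take $\mathbf w=X'(0)$, whose infected components are
positive. At $\mathcal E_1$, the linearised equations of $E_h,I_h,E_v,I_v$
involve only these four variables. Their matrix is irreducible, is nonnegative
off the diagonal, and has a positive right null vector. By the
Perron--Frobenius theorem it has a positive left null vector, and extending
this by zeros gives $\mathbf v$. Hence
\[
\mathcal A_2=a\,\mathbf v_{E_h}\,(\eta_v\mathbf w_{E_v}+\mathbf w_{I_v})>0.
\]
The second derivative of the identity, multiplied by $\mathbf v$, reads
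$\mathcal A_1+2\beta_{hv}^*\Phi'(0)\mathcal A_2=0$. Since
$\Phi'(0)=\R_c^2-1$, we obtain
$\mathcal A_1=2\beta_{hv}^*(1-\R_c^2)\mathcal A_2$.
\qed

\end{document}
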